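# The Exact Cost of Neuron Pruning: A Cube Law and Bernstein's Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Strong Lottery Ticket Hypothesis asks how large a random network must be before pruning alone can extract a given target from it. For neuron pruning of a two-layer Gaussian ReLU network, Ferré, Giroire, Mallmann-Trenn and Natale showed that width $\Omega(\sqrt d\log d/\varepsilon)$ is needed to $\varepsilon$-approximate one bias-free neuron of norm $\sqrt d$. We prove that the true threshold, on the ball of radius $R$ and as $d\to\infty$, is
$$\exp\Big(\Big(\frac{\sqrt6\,\pi\beta}{8}+o(1)\Big)\frac{R\sqrt d}{\varepsilon}\Big),$$
where $\beta=0.2801\ldots$ is Bernstein's constant. The proof rests on a law that holds for every target. Up to lower-order factors, the width needed by neuron pruning is the cube of the least $L^{3/2}$ norm of an infinite-width approximant. For random features it is the square of the least $L^2$ norm. Giving up the training of the output layer therefore raises the width to the power $3/2$ in the worst case, and to the power $\sqrt{3/2}$ for a single neuron.

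## 1 Introduction

The lottery ticket phenomenon (Frankle and Carbin, 2019) suggests that much of the power of a large network is already present at initialization. Its strong form, the SLTH, says that a good subnetwork can be selected without changing any weight. When individual weights may be removed, this is a theorem (Malach et al., 2020), and the overparameterization needed is only logarithmic in the accuracy (Pensia et al., 2020).

Removing whole neurons is more useful in practice, because it leaves smaller dense matrices. Ferré et al. (2026) isolated a basic test of this operation: approximate one bias-free ReLU neuron, uniformly on a ball, by keeping some hidden units of a random two-layer network. They proved a width lower bound of order $\min\{d/\varepsilon,2^{cd}\}$ for output weights bounded away from zero, and of order $\sqrt d\log d/\varepsilon$ for Gaussian output weights. They conjectured that the width must be exponential in $d$, and that keeping a single neuron is asymptotically the best strategy.

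*How far can these lower bounds be raised? Which property of a target determines the width, and how much of the cost comes from having to accept the random output weights?*

**Our Contribution.** We first characterize the required width for an arbitrary target (Theorem 1). We do so for pruning with $\mathcal N(0,1)$ output weights, for pruning with the fan-in scaling $\mathcal N(0,1/N)$, and for random features with unrestricted coefficients. Each model is governed by a different $L^p$ norm. This gives the optimal exponent, $3/2$, in the simulation of random features by neuron pruning (Corollary 1).

We then compute these norms asymptotically for a single neuron (Theorem 2). For Gaussian output weights, the bound $\sqrt d\log d/\varepsilon$ becomes $\exp((0.2694\ldots+o(1))R\sqrt d/\varepsilon)$, and a rule that inspects each neuron separately attains it. In this model the width is thus subexponential in $d$, and keeping one neuron is far from optimal. The same width suffices for every two-layer target of the same path norm, so a single neuron is the hardest such target.

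Small output weights are essential to this construction. Without them the conjectured behavior does occur, whatever the signs of the weights (Theorem 3).

## 2 Related Work

Malach et al. (2020) showed that neuron pruning can simulate random features with bounded coefficients. They allow a polynomial increase in width and a rescaling of the output. Our pruning rule builds on their idea of selecting neurons by the value of the output weight and then averaging. Following Ferré et al. (2026), we allow no rescaling.

Lower bounds for approximating one neuron by random features were proved by Yehudai and Shamir (2019) and Kamath et al. (2020) for targets with a large bias. Ghorbani et al. (2021) and Wu and Long (2022) cover bias-free targets. These results concern mean-square error. On a sphere of fixed radius, with target norm $\sqrt d$ and fixed $\varepsilon$, polynomially many features suffice in mean square (Ghorbani et al., 2021). The threshold studied here is therefore specific to uniform approximation.

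Sampling an integral representation is a standard source of upper bounds (Rahimi and Recht, 2008; Bach, 2017). Chen et al. (2023) give worst-case rates over classes of functions with $L^p$ densities, whereas our converse applies to each individual target. Kernel approximants of the ReLU with error $\eta$ and norm $2^{O(1/\eta)}$ are due to Goel et al. (2017), following Shalev-Shwartz et al. (2011). Daniely et al. (2014) proved lower bounds for kernel learning of halfspaces by a symmetrization to one variable, a reduction that we also use. These works do not identify exact exponents or distinguish pruning from refitting.

We borrow three further devices:

- Hadamard powers of Gram matrices, as used by Oymak and Soltanolkotabi (2020);
- Bernstein's passage to entire functions by rescaling (see Lubinsky, 2007);
- conformal transplantation to a strip, as in sinc approximation (Stenger, 1993).

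## 3 Preliminaries and Setup

Vectors are bold, $|\cdot|$ is the Euclidean norm, $\sigma(t)=\max\{t,0\}$, and $\varphi$ is the standard normal density. We write $\|f\|_B=\sup_{|\mathbf x|\le1}|f(\mathbf x)|$. The uniform probability measure on $\mathbb S^{d-1}$, $d\ge2$, is $\mu$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. The constant $C$ may change from line to line.

The random network and its subnetworks are
$$g_S(\mathbf x)=\sum_{j\in S}\alpha_j\sigma(\langle\mathbf w_j,\mathbf x\rangle)=\sum_{j\in S}c_j\sigma(\langle\mathbf u_j,\mathbf x\rangle),\qquad S\subseteq\{1,\dots,N\}.$$
Here $\mathbf w_j\sim\mathcal N(0,I_d)$, all weights are independent, $\mathbf u_j=\mathbf w_j/|\mathbf w_j|$ and $c_j=\alpha_j|\mathbf w_j|$. Note that $c_j$ is independent of $\mathbf u_j\sim\mu$.

We consider three models. The parameters $p,r,\kappa$ are used in the theorems below.

| Model | Admissible approximants | $p$ | $r$ | $\kappa$ |
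|---|---|---|---|---|
| rf | all linear combinations of the $\sigma(\langle\mathbf w_j,\cdot\rangle)$ | $2$ | $2$ | $\pi\beta/4\approx0.2200$ |
| pr | the $g_S$, with $\alpha_j\sim\mathcal N(0,1)$ | $3/2$ | $3$ | $\sqrt6\,\pi\beta/8\approx0.2695$ |
| fan | the $g_S$, with $\alpha_j\sim\mathcal N(0,1/N)$ | $\infty$ | $2$ | $\sqrt2\,\pi\beta/4\approx0.3112$ |

Model pr is the setting of Theorem 2 of Ferré et al. (2026).

**Definition 1 (success).** A model *succeeds at accuracy $\varepsilon$ on the ball of radius $R$* if some admissible $g$ satisfies $\sup_{|\mathbf x|\le R}|g(\mathbf x)-f(\mathbf x)|\le\varepsilon$. If no radius is given, $R=1$.

**Definition 2 (approximation norm).** For $a\in L^1(\mu)$, let $Ta(\mathbf x)=\int a(\mathbf u)\sigma(\langle\mathbf u,\mathbf x\rangle)\,d\mu(\mathbf u)$. Set
$$\Gamma_p(f,\varepsilon)=\inf\{\|a\|_p:\ \|Ta-f\|_B\le\varepsilon\}.$$

We use two groups of classical facts.

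**Bernstein's constant.** Let $E_n$ be the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $n$. Then $nE_n\to\beta=0.280169\ldots$ (Bernstein, 1914; Varga and Carpenter, 1987). Bernstein also proved that
$$\beta=\inf\Big\{\sup_{x\in\mathbb R}\big|Q(x)-|x|\big|:\ Q\text{ entire of exponential type at most }1\Big\};\tag{1}$$
see Lubinsky (2007) or Revers (2018, §1).

**Hermite polynomials.** Let $h_k$ be the orthonormal Hermite polynomials for $\varphi$. For unit vectors $\mathbf u,\mathbf v$ and $\mathbf Z\sim\mathcal N(0,I_d)$,
$$\mathbb E\,h_k(\langle\mathbf u,\mathbf Z\rangle)h_l(\langle\mathbf v,\mathbf Z\rangle)=\mathbf 1_{k=l}\langle\mathbf u,\mathbf v\rangle^k.\tag{2}$$
The Hermite coefficients of $\sigma$ satisfy $\hat\sigma_0=(2\pi)^{-1/2}$, $\hat\sigma_1=1/2$ and
$$\hat\sigma_{2k}^2=\frac{\binom{2k}{k}4^{-k}}{2\pi(2k-1)^2}\ge\frac1{16\pi k^{5/2}}\qquad(k\ge1).\tag{3}$$
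Cramér's inequality states that $|h_k(s)|\le1.09\,e^{s^2/4}$ for all $k$ and all real $s$ (Abramowitz and Stegun, 1964, 22.14.17).

## 4 Main Results

The first theorem says that the width needed in each model is $\Gamma_p^{\,r}$, up to polynomial factors and a power $1+O(1/d)$.

**Theorem 1 (all targets).** *There is a universal constant $C$ such that the following holds in each of the three models. Let $d\ge2$, let $f$ be continuous on the unit ball, and let $\varepsilon,\tau,\delta\in(0,1)$.*

*(i) If the model of width $N$ succeeds at accuracy $\varepsilon$ with probability at least $\delta$, then*
$$\Gamma_p(f,\varepsilon)^r\le N^{1+C/d}\Big(\frac{Cd\,(1+\|f\|_B)\log(2N)}{\delta}\Big)^{C}.$$

*(ii) If $N\ge\big(Cd/(\tau\delta)\big)^C\big(1+\Gamma_p(f,\varepsilon)\big)^r$, then the model succeeds at accuracy $\varepsilon+\tau$ with probability at least $1-\delta$.*

*Proof Idea.* Random neurons are too well separated to cancel one another, so a successful approximant has a small sum of squared coefficients. Averaging the approximant over all successful initializations gives an infinite-width approximant $Ta$.

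In model pr, about $Nt$ neurons have coefficients of size at most $t$. They supply mass $Nt^2$ and contribute $Nt^3$ to the sum of squares. Mass $a$ therefore costs $a^{3/2}/\sqrt N$, which explains both the norm and the cube. Keeping the smallest coefficients of the correct sign attains this cost. □

**Theorem 2 (exact threshold for one neuron).** *Let $f(\mathbf x)=\sigma(\langle\mathbf w^\star,\mathbf x\rangle)$ with $1\le|\mathbf w^\star|\le\sqrt d$, and let $\varepsilon\in(0,1)$ and $R\ge1$. All of these may depend on $d$. Put $\eta=\varepsilon/(R|\mathbf w^\star|)$, and assume that, as $d\to\infty$,*
$$\log d=o(1/\eta)\qquad\text{and}\qquad1/\eta=o(d).\tag{4}$$
*Fix a model and $\gamma>0$. For all large $d$, the probability of success at accuracy $\varepsilon$ on the ball of radius $R$ is*

- *at most $1/d$ if $N\le\exp((\kappa-\gamma)/\eta)$;*
- *at least $1-1/d$ if $N\ge\exp((\kappa+\gamma)/\eta)$.*

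*The second statement also holds for every target $\sum_ib_i\sigma(\langle\mathbf v_i,\mathbf x\rangle)$, of any width, with $\sum_i|b_i||\mathbf v_i|\le|\mathbf w^\star|$.*

In the normalization of Ferré et al., $|\mathbf w^\star|=\sqrt d$ and $R$ is constant. Condition (4) then holds for every fixed $\varepsilon$, and more generally whenever $\varepsilon\sqrt d\to\infty$.

*Proof Idea.* We average $Ta$ over lines parallel to $\mathbf w^\star$. The norm $\|a\|_p$ controls the resulting function of one variable on a complex region bounded by a hyperbola that depends on $p$. A hyperbolic sine parametrizes this region by a strip. Zooming in on the breakpoint produces an entire approximant of $|x|$, to which (1) applies. For the matching construction, we transplant an almost optimal function in (1) back to the sphere. □

Theorem 1 also makes the equivalence of Malach et al. (2020) quantitatively sharp in our setting. The proof is in Appendix B.

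**Corollary 1 (pruning versus random features).**

*(a) Let $\|f\|_B\le1$ and $\varepsilon,\delta\in(0,1)$. Suppose that rf of width $N$ succeeds at accuracy $\varepsilon$ with probability at least $1/2$. Then pr succeeds at accuracy $2\varepsilon$ with probability at least $1-\delta$ at every width exceeding $N^{3/2+C/d}\big(Cd\log(2N)/(\varepsilon\delta)\big)^C$.*

*(b) The exponent $3/2$ is optimal. For $\varepsilon=1/(4d)$ there are targets with $\|f\|_B\le1$, and numbers $M=d^{\omega(1)}$, with the following property. For success probability $1/2$, rf reaches accuracy $\varepsilon$ at width $M^{2+o(1)}$, while pr needs width $M^{3-o(1)}$ to reach accuracy $2\varepsilon$.*

Finally, we turn to output weights bounded away from zero. The proof is in Appendix C.

**Theorem 3.** *Let $d$ exceed a universal constant, let $|\mathbf w^\star|=\sqrt d$, $\varepsilon\in(0,1)$ and $R\ge1$, and put $\eta=\varepsilon/(R\sqrt d)$. Suppose $N\le\eta^{-d/7}$. With probability at least $1-2^{-d}$ over the $\mathbf w_j$, for every choice of output weights with $|\alpha_j|\ge1$, no $g_S$ approximates $\sigma(\langle\mathbf w^\star,\cdot\rangle)$ within $\varepsilon$ on the ball of radius $R$.*

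*Conversely, for Rademacher output weights, keeping one neuron succeeds with probability at least $1-2^{-d}$ once $N\ge(C/\eta)^d$.*

## 5 Proof of Theorem 1

### 5.1 Random neurons cannot cancel

We start with a cap estimate, proved in Appendix A.

**Lemma 1.** *If $\mathbf u\sim\mu$, $\mathbf v$ is a unit vector and $s\in[0,1]$, then $\Pr(1-\langle\mathbf u,\mathbf v\rangle^2\le s)\le s^{(d-1)/2}$.*

**Lemma 2 (no cancellation).** *Let $s\in(0,1]$, and let $\mathbf u_1,\dots,\mathbf u_n$ be unit vectors with $1-\langle\mathbf u_i,\mathbf u_j\rangle^2\ge s$ for $i\ne j$. Then every $g=\sum_jv_j\sigma(\langle\mathbf u_j,\cdot\rangle)$ satisfies*
$$\sum_jv_j^2\le C\min\{n,d\}\Big(\frac{\log(2n)}s\Big)^{5/2}\|g\|_B^2 .$$

*Proof.* Let $k=\lceil\log(2n)/s\rceil$. The matrix $(\langle\mathbf u_i,\mathbf u_j\rangle^{2k})_{i,j}$ has unit diagonal and off-diagonal entries in $[0,1/(2n)]$. Its least eigenvalue is therefore at least $1/2$. Keeping only the Hermite component of degree $2k$, we get from (2)
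$$\mathbb E\,g(\mathbf Z)^2\ge\hat\sigma_{2k}^2\sum_{i,j}v_iv_j\langle\mathbf u_i,\mathbf u_j\rangle^{2k}\ge\tfrac12\hat\sigma_{2k}^2\sum_jv_j^2 .$$
Let $\Pi$ be the orthogonal projection onto the span of the $\mathbf u_j$. By homogeneity, $|g(\mathbf Z)|\le\|g\|_B|\Pi\mathbf Z|$, so $\mathbb E\,g(\mathbf Z)^2\le\min\{n,d\}\|g\|_B^2$. Now apply (3). ∎

### 5.2 Averaging over successful initializations

We prove part (i). Put $s=(\delta/N^2)^{2/(d-1)}$. By Lemma 1, the directions $\mathbf u_1,\dots,\mathbf u_N$ violate the hypothesis of Lemma 2 with probability at most $\delta/2$. Let $\mathcal E$ be the event that they satisfy it and that the model succeeds. Then $\Pr(\mathcal E)\ge\delta/2$.

On $\mathcal E$, select a successful approximant $g=\sum_jv_j\sigma(\langle\mathbf u_j,\cdot\rangle)$ measurably. In the pruning models, take the first successful subset in a fixed order, so that $v_j\in\{0,c_j\}$. In rf, take the point of least norm in the closed convex set of successful coefficient vectors. Off $\mathcal E$, put all $v_j=0$. Since $\|g\|_B\le1+\|f\|_B$, Lemma 2 gives, on every outcome,
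$$\sum_jv_j^2\le H:=Cd\,(1+\|f\|_B)^2\log^{5/2}(2N)\,N^{20/d}\delta^{-5}.\tag{5}$$

Define
$$a(\mathbf u)=\frac1{\Pr(\mathcal E)}\sum_{j=1}^N\mathbb E[v_j\mid\mathbf u_j=\mathbf u].$$
Then $Ta(\mathbf x)=\mathbb E[g(\mathbf x)\mid\mathcal E]$. Hence $\|Ta-f\|_B\le\varepsilon$ and $\Gamma_p(f,\varepsilon)\le\|a\|_p$. Moreover, every measurable $\phi\ge0$ satisfies
$$\int|a|\phi\,d\mu\le\frac2\delta\,\mathbb E\sum_j|v_j|\phi(\mathbf u_j).\tag{6}$$

**Model rf.** If $\|\phi\|_2=1$, then Cauchy–Schwarz and (5) bound the expectation in (6) by $\sqrt{HN}$. By duality, $\|a\|_2^2\le4HN/\delta^2$.

**Model pr.** For $d\ge2$ we have $\mathbb E|\mathbf w_j|^{-1}\le\sqrt{\pi/2}$, and hence $\Pr(|c_j|\le y)\le y$ for all $y\ge0$. Fix $t>0$. Since $v_j\in\{0,c_j\}$, distinguishing whether $|c_j|>t\phi(\mathbf u_j)$ gives
$$|v_j|\phi(\mathbf u_j)\le\frac{v_j^2}t+t\,\phi(\mathbf u_j)^2\,\mathbf 1\{|c_j|\le t\phi(\mathbf u_j)\}.$$
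Let $\|\phi\|_3=1$. By (5) and the independence of $c_j$ and $\mathbf u_j$, the expectation in (6) is at most $H/t+Nt^2$. For $t=(H/N)^{1/3}$ this equals $2H^{2/3}N^{1/3}$. By duality,
$$\|a\|_{3/2}^3\le(4/\delta)^3H^2N .$$

**Model fan.** Here $|v_j|\le|c_j|$ and $\mathbb E[|c_j|\mid\mathbf u_j]\le\sqrt{d/N}$. Therefore $\|a\|_\infty^2\le4dN/\delta^2$.

This proves (i) in all three models.

### 5.3 Construction of a local pruning rule

For part (ii) we need a standard sampling bound, proved in Appendix A.

**Lemma 3.** *Let $(v_j,\mathbf u_j)$, $j\le N$, be i.i.d. with $|\mathbf u_j|=1$, and let $g=\sum_jv_j\sigma(\langle\mathbf u_j,\cdot\rangle)$. Then $\mathbb E\|g-\mathbb Eg\|_B\le4(N\,\mathbb Ev_1^2)^{1/2}$.*

Choose $a$ with $\|Ta-f\|_B\le\varepsilon$ and $\|a\|_p\le1+\Gamma_p(f,\varepsilon)$. In each model we will give admissible coefficients $v_j$, each depending only on neuron $j$, and a number $\varrho$ such that
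$$\|\mathbb Eg-Ta\|_B\le\varrho,\qquad N\,\mathbb Ev_1^2\le\varrho.\tag{7}$$
The hypothesis on $N$, with $C$ large, will give $\varrho\le(\tau\delta/5)^2$. Lemma 3 and Markov's inequality then yield, with probability at least $1-\delta$,
$$\|g-f\|_B\le\varepsilon+\varrho+4\sqrt\varrho/\delta\le\varepsilon+\tau.$$

**Model rf.** Take $v_j=a(\mathbf u_j)/N$ and $\varrho=\|a\|_2^2/N$.

**Model pr.** The function $m(t)=\mathbb E[c_1\mathbf 1\{0<c_1\le t\}]$ is continuous and strictly increasing on $[0,\infty)$. The event $1\le|\mathbf w_1|\le2\sqrt d$ has probability at least $e^{-1/2}-1/4$. Restricting to it shows that, for $t\le1$,
$$m(t)=\mathbb E\Big[|\mathbf w_1|\int_0^{t/|\mathbf w_1|}y\varphi(y)\,dy\Big]\ge bt^2,\qquad b:=\frac1{50\sqrt d}.$$
Let $a_0=a\mathbf 1\{|a|\le bN\}$, and define $t(\mathbf u)\in[0,1]$ by $m(t(\mathbf u))=|a_0(\mathbf u)|/N$. The rule is
$$\text{keep neuron }j\iff0<\operatorname{sign}(a_0(\mathbf u_j))\,c_j\le t(\mathbf u_j).\tag{8}$$
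Since $c_j$ is symmetric and independent of $\mathbf u_j$, we have $\mathbb Eg=Ta_0$.

Put $\varrho=(\|a\|_{3/2}^3/(bN))^{1/2}$. As $t(\mathbf u)\le(|a_0(\mathbf u)|/(bN))^{1/2}$,
$$N\,\mathbb Ev_1^2\le\int t\,|a_0|\,d\mu\le\varrho,\qquad\|Ta-Ta_0\|_B\le\int_{|a|>bN}|a|\,d\mu\le\varrho.$$

**Model fan.** The hypothesis on $N$ gives $\|a\|_\infty\le b\sqrt N$. Apply rule (8) to the standard Gaussian weights $\sqrt N\alpha_j$ and the density $\sqrt Na$. No truncation occurs, so $\mathbb Eg=Ta$. Every retained coefficient has $|c_j|\le N^{-1/2}$, and $N\,\mathbb E|v_1|=\|a\|_1$. Thus (7) holds with $\varrho=\|a\|_\infty/\sqrt N$.

This completes the proof of Theorem 1. ∎

## 6 Proof of Theorem 2

Let $f_0(\mathbf x)=\sigma(x_1)$. The main step is the following asymptotic formula.

**Proposition 1.** *Fix $p\in(1,\infty]$, let $q$ be the conjugate exponent, and put $\lambda_q=\sqrt{q/2}$. Under (4),*
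$$\lim_{d\to\infty}\eta\log\Gamma_p(f_0,\eta)=\frac{\pi\beta}{8\lambda_q}.$$

Sections 6.1 and 6.2 prove the lower bound, and Section 6.3 proves the upper bound. In this section, constants may depend on fixed parameters, but never on $d$ or $\eta$.

### 6.1 Restriction to an averaged input family

Fix $\ell>0$ with $\ell>\liminf\eta\log\Gamma_p(f_0,\eta)$, and put $L=\ell/\eta$. Along a subsequence of dimensions there are densities $a$ with
$$\|a\|_p\le e^L,\qquad\|Ta-f_0\|_B\le\eta .$$
By (4), $L\to\infty$ and $L=o(d)$. We must show that $\ell\ge\pi\beta/(8\lambda_q)$.

Write $\mathbf u=(u_1,\mathbf u')$, and set $\xi=\sqrt d\,u_1/|\mathbf u'|$ and $Y=8qL$. For $0\le y\le Y$, Lemma 1 gives
$$\mu(\xi^2>y)\le(1+y/d)^{-(d-1)/2}\le e^{-(1-\theta)y/2},\qquad\theta:=\frac{Y+1}{d+Y}\to0 .$$
Integrating this tail bound, we obtain
$$\int_{\xi^2\le Y}e^{\xi^2/2}\,d\mu\le1+\tfrac Y2e^{\theta Y/2}=e^{o(L)}.\tag{9}$$
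Let $a_0=a\mathbf 1\{\xi^2\le Y\}$. By Hölder's inequality, $\|a-a_0\|_1\le e^{L-4(1-\theta)L}=o(\eta)$. Hence $\|Ta_0-f_0\|_B\le\eta'$ for some $\eta'=(1+o(1))\eta$.

With $\mathbf Z'\sim\mathcal N(0,I_{d-1})$, define
$$G(t)=\mathbb E\,Ta_0\big(t,\mathbf Z'/\sqrt d\big).$$
Homogeneity and Jensen's inequality give
$$|G(t)-\sigma(t)|\le\eta'\sqrt{1+t^2}\qquad(t\in\mathbb R).\tag{10}$$

**Lemma 4.** *The function $G$ extends to an entire function. Uniformly over complex $t$ with $\operatorname{Re}(t^2)\ge-1/q$,*
$$|G(t)|\le(1+|t|^2)\,e^{(1+o(1))L}.$$

*Proof.* Let $\Psi(y)=\mathbb E\,\sigma(y+Z)$ with $Z\sim\mathcal N(0,1)$. Since $\Psi''=\varphi$,
$$\Psi(y)=\varphi(0)+\frac y2+y^2\int_0^1(1-s)\varphi(sy)\,ds .$$
Thus $\Psi$ is entire, and $|\Psi(y)|\le(1+|y|^2)\max\{1,e^{-\operatorname{Re}(y^2)/2}\}$. By Fubini's theorem,
$$G(t)=\int a_0(\mathbf u)\,\frac{|\mathbf u'|}{\sqrt d}\,\Psi(\xi t)\,d\mu(\mathbf u).$$
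This is entire because $\xi^2\le Y$ wherever $a_0\ne0$. If $\operatorname{Re}(t^2)\ge-1/q$ and $\xi^2\le Y$, then $|\Psi(\xi t)|\le(1+Y|t|^2)e^{\xi^2/(2q)}$. Hölder's inequality and (9) finish the proof. ∎

### 6.2 Zooming in on the breakpoint

Let $\zeta=x+iy$ with $|y|\le\pi/4$. Then
$$\operatorname{Re}\sinh^2\zeta=\tfrac12(\cosh2x\cos2y-1)\ge-\tfrac12,\qquad|\cosh\zeta|^2\ge\max\{\tfrac12,|\sinh\zeta|^2\}.$$
In particular, Lemma 4 applies at $t=\sinh\zeta/\lambda_q$. The function
$$U(\zeta)=\frac{G(\sinh\zeta/\lambda_q)}{\cosh^2\zeta}$$
is therefore holomorphic near the closed strip, and bounded on it by $e^{L'}$ for some $L'=(1+o(1))L$. On the real line, (10) gives $|U(x)|\le C(|x|+\eta)$.

Apply Hadamard's three-lines theorem to the bounded function $U(\zeta)/(\zeta+i\eta)$ on $0\le y\le\pi/4$. Do the same for $U(\zeta)/(\zeta-i\eta)$ on $-\pi/4\le y\le0$. This gives
$$|U(\zeta)|\le C(|\zeta|+\eta)\,e^{4L'|y|/\pi}.$$
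Hence the functions $V_d(z)=\lambda_qU(\eta z)/\eta$ satisfy
$$|V_d(z)|\le C(1+|z|)\,e^{(4\ell/\pi+o(1))|\operatorname{Im}z|}\qquad\text{for }|\operatorname{Im}z|\le\frac\pi{4\eta}.$$

By Montel's theorem, a subsequence converges locally uniformly to an entire function $V$ of exponential type at most $\omega:=4\ell/\pi$. Passing to the limit in (10) at each fixed real $x$ gives $|V(x)-\sigma(x)|\le\lambda_q$.

Since $|x|=2\sigma(x)-x$, the function $Q(z)=2\omega V(z/\omega)-z$ has type at most $1$ and approximates $|x|$ within $2\omega\lambda_q$ on $\mathbb R$. By (1), $\beta\le2\omega\lambda_q=8\ell\lambda_q/\pi$. This is the lower bound in Proposition 1.

### 6.3 Construction of an optimal density

We need an almost optimal function in (1) whose error vanishes at infinity. It is constructed in Appendix A.

**Lemma 5.** *For every $\beta'>\beta$ there is an even entire function $Q$, real on $\mathbb R$, with $|Q(z)|\le C(1+|z|)e^{|\operatorname{Im}z|}$ on $\mathbb C$, whose error $\Delta(x)=Q(x)-|x|$ satisfies*
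$$\sup_{\mathbb R}|\Delta|<\beta'\qquad\text{and}\qquad\lim_{|x|\to\infty}\Delta(x)=0 .$$

Fix $\beta'>\beta$, such a function $Q$, a number $\lambda\in(0,\lambda_q)$, and $\rho\in(0,1)$. Put $K=\beta'/(2\lambda\rho\eta)$, which tends to infinity.

**Step 1: an analytic approximant.** On the unit disc, $\psi=\operatorname{artanh}$ satisfies
$$|\operatorname{Im}\psi(z)|<\frac\pi4,\qquad\operatorname{Re}\frac{\psi(z)}z=\int_0^1\operatorname{Re}\frac1{1-s^2z^2}\,ds\ge\frac12 .$$
Consequently,
$$F(z)=\frac z2+\frac z{2K\psi(\rho z)}\,Q\big(K\psi(\rho z)\big)$$
is holomorphic and bounded by $Ce^{\pi K/4}$ for $|z|<1/\rho$. Its Taylor coefficients are real, and Cauchy's estimate gives $|F_k|\le C\rho^ke^{\pi K/4}$. They vanish for odd $k\ge3$, because $F(z)-z/2$ is even. For real $z\in[-1,1]$ we have $|\psi(\rho z)|\ge\rho|z|$, so
$$|F(z)-\sigma(z)|\le\frac{|\Delta(K\psi(\rho z))|}{2\rho K}.\tag{11}$$

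**Step 2: a Gaussian representation.** Let $A=\sum_k(F_k/\hat\sigma_k)h_k$, where the sum runs over $k=1$ and all even $k\ge0$. By (3), $\sum_k|F_k/\hat\sigma_k|\le Ce^{\pi K/4}$. The series therefore converges in $L^2(\varphi)$, and Cramér's inequality gives
$$|A(s)|\le Ce^{\pi K/4}e^{s^2/4}.$$
By (2), for $\mathbf w\sim\mathcal N(0,I_d)$ and $\mathbf y\ne0$,
$$\mathbb E\,A(w_1)\sigma(\langle\mathbf w,\mathbf y\rangle)=|\mathbf y|\,F(y_1/|\mathbf y|).\tag{12}$$

**Step 3: a dilation adapted to $p$.** Let $D=\operatorname{diag}(\lambda,1,\dots,1)$ and
$$\tilde A(s)=\frac{A(s/\lambda)\,\varphi(s/\lambda)}{\lambda^2\varphi(s)}.$$
Take $\mathbf y=D\mathbf x$ in (12) and substitute $s=\lambda w_1$. This gives
$$\mathbb E\,\tilde A(w_1)\sigma(\langle\mathbf w,\mathbf x\rangle)=\frac{|D\mathbf x|}\lambda F(z),\qquad z:=\frac{\lambda x_1}{|D\mathbf x|}.\tag{13}$$
We have
$$|\tilde A(s)|\le Ce^{\pi K/4}\exp\Big(\Big(\frac12-\frac1{4\lambda^2}\Big)s^2\Big).$$
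The condition $\lambda<\lambda_q$ says exactly that $\frac12-\frac1{4\lambda^2}<\frac1{2p}$. Thus $\|\tilde A\|_{L^p(\varphi)}\le Ce^{\pi K/4}$, including when $p=\infty$.

Define $a(\mathbf u)=\mathbb E\big[\tilde A(w_1)|\mathbf w|\ \big|\ \mathbf w/|\mathbf w|=\mathbf u\big]$. Then $Ta$ equals (13). By the conditional Hölder inequality and the independence of norm and direction,
$$\|a\|_p\le\|\tilde A\|_{L^p(\varphi)}\big(\mathbb E|\mathbf w|^q\big)^{1/q}\le C\sqrt d\,e^{\pi K/4}.\tag{14}$$

**Step 4: the error.** Let $|\mathbf x|=1$. Then $f_0(\mathbf x)=\lambda^{-1}|D\mathbf x|\sigma(z)$ and $|D\mathbf x|=(1-z^2+z^2/\lambda^2)^{-1/2}$. By (11), (13) and the choice of $K$,
$$|Ta(\mathbf x)-f_0(\mathbf x)|\le\frac\eta{\beta'}\,|D\mathbf x|\,\big|\Delta(K\psi(\rho z))\big|.$$
There are two cases.

- If $|z|\le K^{-1/2}$, then $|D\mathbf x|=1+o(1)$ uniformly, and $\sup|\Delta|<\beta'$.
- If $|z|>K^{-1/2}$, then $|K\psi(\rho z)|\ge\rho\sqrt K$. The last factor is then uniformly $o(1)$, while $|D\mathbf x|\le\max\{1,\lambda\}$.

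Hence $\|Ta-f_0\|_B\le\eta$ for large $d$. Since $\eta\log d\to0$, (14) gives
$$\limsup\eta\log\Gamma_p(f_0,\eta)\le\frac{\pi\beta'}{8\lambda\rho}.$$
Letting $\beta'\downarrow\beta$, $\lambda\uparrow\lambda_q$ and $\rho\uparrow1$ completes the proof of Proposition 1. ∎

### 6.4 Back to the width

By homogeneity, accuracy $\varepsilon$ on the ball of radius $R$ is the same as accuracy $\varepsilon/R$ on the unit ball. By scaling and rotation invariance, $\Gamma_p(f,\varepsilon/R)=|\mathbf w^\star|\,\Gamma_p(f_0,\eta)$. In each model $\kappa=r\pi\beta/(8\lambda_q)$, so Proposition 1 gives
$$\Gamma_p(f,\varepsilon/R)^r=\exp\big((\kappa+o(1))/\eta\big).\tag{15}$$

Take $\delta=1/d$. If $N\le\exp((\kappa-\gamma)/\eta)$, then by (4) the right-hand side of Theorem 1(i) is at most $\exp((\kappa-\gamma+o(1))/\eta)$. By (15), the success probability is below $1/d$.

For the converse, apply Theorem 1(ii) with accuracy $(1-1/d)\varepsilon/R$ and $\tau=\varepsilon/(Rd)$. Formula (15) also holds at this accuracy. For large $d$ we have $\tau\ge d^{-2}$, so the polynomial factor is $e^{o(1/\eta)}$. Every $N\ge\exp((\kappa+\gamma)/\eta)$ therefore suffices.

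Finally, consider a target $\sum_ib_i\sigma(\langle\mathbf v_i,\cdot\rangle)$ with $\sum_i|b_i||\mathbf v_i|\le|\mathbf w^\star|$. Rotate a density for $f_0$ to each direction $\mathbf v_i/|\mathbf v_i|$, and add the copies with coefficients $b_i|\mathbf v_i|$. The error and the $L^p$ norm are each multiplied by at most $|\mathbf w^\star|$, so the same upper bound applies. This proves Theorem 2. ∎

## 7 Conclusion and Future Work

The width needed by neuron pruning of a two-layer Gaussian network is determined by a single convex quantity, the $L^{3/2}$ approximation norm of the target. For one neuron this gives a threshold with an explicit exponent. If random features need width $W$, then pruning needs $W^{\sqrt{3/2}+o(1)}$ with standard Gaussian output weights, and $W^{\sqrt2+o(1)}$ with fan-in scaling. The lower bound of Ferré et al. for Gaussian output weights can thus be raised to $\exp(\Theta(\sqrt d/\varepsilon))$, and no further.

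Two questions remain open. Theorem 1 still applies when $1/\eta$ is proportional to $d$, but we have not computed the approximation norms in that regime. We also do not know whether the exponent $d/7$ in Theorem 3 can be improved to $(1-o(1))d$.

## References

M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.

S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37, 1914.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

H. Chen, J. Long and L. Wu. A duality framework for analyzing random feature and two-layer neural networks. arXiv:2305.05642, 2023.

A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

D. Ferré, F. Giroire, F. Mallmann-Trenn and E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234, 2026.

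J. Frankle and M. Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. *ICLR*, 2019.

B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.

S. Goel, V. Kanade, A. Klivans and J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

D. S. Lubinsky. On the Bernstein constants of polynomial approximation. *Constr. Approx.* 25, 2007.

E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. *ICML*, 2020.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory* 1, 2020.

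A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos. Optimal lottery tickets via SubsetSum: logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.

A. Rahimi and B. Recht. Uniform approximation of functions with random bases. *Allerton*, 2008.

M. Revers. Extremal polynomials and entire functions of exponential type. arXiv:1801.05008, 2018.

S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40, 2011.

F. Stenger. *Numerical Methods Based on Sinc and Analytic Functions*. Springer, 1993.

R. S. Varga and A. J. Carpenter. On a conjecture of S. Bernstein in approximation theory. *Math. USSR-Sb.* 57, 1987.

L. Wu and J. Long. A spectral-based analysis of the separation between two-layer neural networks and linear methods. *JMLR* 23, 2022.

G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

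## A Omitted Proofs

*Proof of Lemma 1.* The variable $1-\langle\mathbf u,\mathbf v\rangle^2$ has density proportional to $y^{(d-3)/2}(1-y)^{-1/2}$ on $(0,1)$. In the integral over $(0,s)$, substitute $y=sy'$ and use $(1-sy')^{-1/2}\le(1-y')^{-1/2}$. ∎

*Proof of Lemma 3.* Let $\epsilon_j$ be independent random signs. By symmetrization, and after absorbing the sign of $v_j$ into $\epsilon_j$,
$$\mathbb E\|g-\mathbb Eg\|_B\le2\,\mathbb E\sup_{|\mathbf x|\le1}\Big|\sum_j\epsilon_j\sigma\big(|v_j|\langle\mathbf u_j,\mathbf x\rangle\big)\Big|.$$
The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) removes a $1$-Lipschitz function vanishing at zero at the cost of a factor $2$. The right-hand side is therefore at most
$$4\,\mathbb E\Big|\sum_j\epsilon_j|v_j|\mathbf u_j\Big|\le4(N\,\mathbb Ev_1^2)^{1/2}.\qquad∎$$

*Proof of Lemma 5.* By (1), there is an entire $Q_1$ of type at most $1$ whose error $\Delta_1$ satisfies $\sup|\Delta_1|<\beta'$. Averaging over reflection and conjugation makes it even and real on $\mathbb R$. The function
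$$Q_0(z)=\frac2\pi\Big(z\int_0^z\frac{\sin s}s\,ds+\cos z\Big)$$
is even and of type $1$. Its error $\Delta_0$ is $O(1/|x|)$ at infinity.

For $\nu>0$, let $\chi(z)=(\sin(\nu z)/(\nu z))^2$ and $Q_2=\chi Q_1+(1-\chi)Q_0$. Then $Q_2$ has type at most $1+2\nu$, and its error $\chi\Delta_1+(1-\chi)\Delta_0$ vanishes at infinity. Moreover, $0\le\chi\le1$ on $\mathbb R$, and $(1-\chi)\Delta_0\to0$ uniformly as $\nu\to0$. For small $\nu$, the function
$$Q(z)=(1+2\nu)\,Q_2\big(z/(1+2\nu)\big)$$
thus has type at most $1$ and the required error.

Finally, $(Q(z)-Q(0))/z$ is entire of type at most $1$ and bounded on $\mathbb R$. Such a function is $O(e^{|\operatorname{Im}z|})$ on $\mathbb C$ (Boas, 1954, Theorem 6.2.4). This gives the growth bound. ∎

## B Proof of Corollary 1

Since $\Gamma_{3/2}\le\Gamma_2$, part (a) follows from Theorem 1(i) for rf and Theorem 1(ii) for pr, with $\tau=\varepsilon$.

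For (b), let $k=2\lceil\log d\rceil$, and let $\mathcal H_k$ be the space of spherical harmonics of degree $k$. Its dimension $n_k$ is at least $\binom dk$, because multilinear monomials are harmonic. By the Funk–Hecke formula, $T$ acts on $\mathcal H_k$ as a scalar $\nu_k$, which is nonzero for even $k$ (Bach, 2017, Appendix D). The Hilbert–Schmidt norm of $T$ on $L^2(\mu)$ is at most $1$, so $n_k\nu_k^2\le1$. Hence
$$M:=\frac1{d|\nu_k|}=d^{\omega(1)}.$$

We claim that for large $d$ some $P\in\mathcal H_k$ has $\|P\|_2=1$ and $\|P\|_\infty\le d$. Choose $P$ uniformly from the unit sphere of $\mathcal H_k$. Each value $P(\mathbf x)$ is distributed as $\sqrt{n_k}$ times a coordinate of a uniform unit vector in $\mathbb R^{n_k}$, so $\Pr(|P(\mathbf x)|>d/2)\le2e^{-d^2/8}$.

A geodesic $1/(2k)$-net of $\mathbb S^{d-1}$ can be chosen with at most $(Ck)^d$ points. With positive probability, $|P|\le d/2$ on the whole net. Along great circles, $P$ is $k\|P\|_\infty$-Lipschitz by Bernstein's inequality for trigonometric polynomials. Thus $\|P\|_\infty\le d/2+\|P\|_\infty/2$, which proves the claim.

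Let $f$ be the positively homogeneous extension of $P/d$. Then $f=T(P/(d\nu_k))$, so $\Gamma_2(f,\varepsilon/2)\le M$. On the other hand, suppose $\|Ta-f\|_B\le2\varepsilon=1/(2d)$. By the symmetry of $T$,
$$\frac1{2d}\le\int(Ta)P\,d\mu=\nu_k\int aP\,d\mu\le d\,|\nu_k|\,\|a\|_{3/2}.$$
Hence $\Gamma_{3/2}(f,2\varepsilon)\ge M/(2d)$. Both claims in (b) now follow from Theorem 1. ∎

## C Proof of Theorem 3

Put $t=\eta^{2/13}$, and note that $\eta\le d^{-1/2}$. Consider the event that

- every $|\mathbf w_j|$ is at least $t\sqrt d$, and
- the directions of $\mathbf w^\star,\mathbf w_1,\dots,\mathbf w_N$ satisfy the hypothesis of Lemma 2 with $s=t^4$.

Bounding the Gaussian density by its maximum gives $\Pr(|\mathbf w_j|<t\sqrt d)\le(\sqrt e\,t)^d$. Together with Lemma 1, this shows that the event fails with probability at most
$$N(\sqrt e\,t)^d+N^2t^{2(d-1)}.$$
This is at most $2^{-d}$ for large $d$, because $N\le\eta^{-d/7}$ and $2/13>1/7$.

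On this event, suppose that some $g_S$ succeeds. Apply Lemma 2 to $g_S-\sigma(\langle\mathbf w^\star,\cdot\rangle)$. This function has $n=|S|+1$ terms, all with coefficients of size at least $t\sqrt d$, and its norm $\|\cdot\|_B$ is at most $\eta\sqrt d$. Therefore
$$t^{12}\le C\eta^2\,\frac{\min\{n,d\}}n\log^{5/2}(2n)\le C\eta^2\log^{5/2}(2d).$$
It follows that $d^{1/13}\le\eta^{-2/13}\le C\log^{5/2}(2d)$, which is false for large $d$.

For the converse, neuron $j$ succeeds alone if $\alpha_j=1$ and $|\mathbf w_j-\mathbf w^\star|\le\eta\sqrt d$. This ball contains a cube of side $2\eta$, and the Gaussian density on it is at least $(2\pi)^{-d/2}e^{-2d}$. Each neuron therefore succeeds, independently of the others, with probability at least $(c\eta)^d$ for a universal $c>0$. Width $(C/\eta)^d$ suffices. ∎
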